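\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage{algorithm,algpseudocode}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\eH}{\epsilon_H}
\newcommand{\bs}{\bar\sigma}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short complexity proof for a parameter-free Newton-CG method\\
under H\"older continuity of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Huang and Lu gave iteration and operation complexity bounds for a parameter-free
Newton-conjugate gradient (Newton-CG) method that finds approximate first- and second-order
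stationary points of a nonconvex function with H\"older continuous Hessian. We reprove these
bounds for the same method, under the same assumption and with the same explicit constants.
The proof consists of three short lemmas and one telescoping sum. We also give a direct proof
of the guarantee for the capped CG subroutine, which the original analysis imports. The
first-order result then rests only on Taylor's theorem and the orthogonality relations of CG.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\bR^n} f(x),
\end{equation}
where $f$ may be nonconvex and its Hessian is H\"older continuous near a level set, with an
unknown exponent $\nu$ and an unknown modulus $H_\nu$. One seeks an $\eg$-first-order stationary
point (FOSP), meaning $\|\nabla f(x)\|\le\eg$, or an $(\eg,\eH)$-second-order stationary point
(SOSP), which also satisfies $\lambda_{\min}(\nabla^2f(x))\ge-\eH$. Our aim is a short proof of
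the complexity bounds that He, Huang and Lu \cite{HHL} obtained for these two tasks.

For a Lipschitz continuous Hessian, cubic regularization reaches an $\eg$-FOSP in
$\cO(\eg^{-3/2})$ iterations \cite{NP}. Royer, O'Neill and Wright \cite{RNW} attained this order
with a Newton-CG method built on their capped CG procedure, at a cost of $\tO(\eg^{-7/4})$
Hessian-vector products. Their method was refined in \cite{HLP,Zhou}. For a H\"older continuous
Hessian, regularized Newton methods need $\cO(\eg^{-(2+\nu)/(1+\nu)})$ iterations
\cite{CGT,GN,ZJ}. The main result of \cite{HHL}, stated there as Theorems 3--5,\footnote{Numbers
refer to the April 2025 revision of \cite{HHL}.} is that a Newton-CG method achieves this order
without knowing $\nu$ or $H_\nu$, together with bounds on its operation count and on the cost of
second-order stationarity. The analysis runs through fifteen lemmas. It first treats a method with
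known parameters and then adapts the arguments to the parameter-free one.

The closest later work is by Zeng, Zhang and He \cite{ZZH}, who obtain the same first-order
iteration bound and local superlinear convergence for different Newton-CG methods. They take
$\nu>0$, assume H\"older continuity on a set containing all trial points, and use Lemmas 1 and 2 of
\cite{HHL} in the parameter-free case. The parameter-free methods in \cite{FMT,MT} solve cubic or
higher-order regularized subproblems. The short analysis in \cite[Section~3]{HZ} assumes a known
Lipschitz constant and exact linear algebra. We know of no proof of the theorems of \cite{HHL}
other than the original one.

The method and the complexity bounds below are due to \cite{HHL}. Our contribution is their proof,
which is simpler in four ways.
\begin{itemize}
\item One descent lemma (Lemma~\ref{lem:descent}) shows, by a standard connectedness argument, that
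the relevant steps stay in the level set. It replaces the four arguments with one-dimensional local
minimizers in \cite[Lemmas 5--8]{HHL} and their later repetitions.
\item A Newton step with damping parameter $\lambda$, shortened by a factor $\alpha$, is treated as
a step of curvature $-\lambda/\alpha$. The one-line estimate \eqref{key} then handles Newton steps,
negative curvature steps and the gradient after a short step. We need neither Young's inequality nor
an inexact Lipschitz bound, and $\nu=0$ is not a special case.
\item One weighted sum, \eqref{budget}, bounds both iterations and operations, for both orders of
stationarity. The known-parameter theorems follow as a special case (Remark~\ref{rem:known}).
\item The fact that slow CG convergence exposes negative curvature is proved in
\cite[Appendix~C]{RNW} by adapting an analysis of accelerated gradient descent. We derive it in
half a page from the orthogonality of the residuals (Appendix~\ref{app:cg}).
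\end{itemize}
We retain the sufficient-decrease scheme of \cite{RNW,HLP,HHL} and the usual count of rejected
trials \cite{NP,Ne15}. The threshold $\gamma_\nu$ and the idea of bounding $\sum_k\gamma_k^{-1/2}$
come from \cite{HHL}, where the former is modeled on \cite{Ne15}. The confidence level of the
second-order certificate needs a clarification, which is given in Remark~\ref{rem:prob}.

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:alg} states the method and the theorems,
and Section~\ref{sec:proof} proves them. The appendices cover the two subroutines.

\section{Notation and assumptions}\label{sec:not}

Vector norms are Euclidean and matrix norms are spectral. We set $\mathrm{sgn}(0)=1$ and
$t_+=\max\{t,0\}$. The standing assumption is that of \cite{HHL}.

\begin{assumption}\label{asp}
\begin{enumerate}[{\rm (a)}]
\item $f\in C^2(\bR^n)$, and $\cL:=\{x:f(x)\le f(x^0)\}$ is compact.
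\item There are a bounded open convex set $\Omega\supset\cL$, $\nu\in[0,1]$ and $H_\nu>0$ such that
$\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu$ for all $x,y\in\Omega$.
\end{enumerate}
\end{assumption}

Fix $f_{\rm low}$ and $U_H>0$ with $f\ge f_{\rm low}$ and $\|\nabla^2f\|\le U_H$ on $\cL$, and put
$\Delta=f(x^0)-f_{\rm low}$. At a given point $x$ we write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and
\[
q(s)=g^Ts+\tfrac12s^THs+\tfrac12H_\nu\|s\|^{2+\nu}.
\]
If $x$ and $x+s$ lie in $\Omega$, then so does the segment between them, and Taylor's theorem gives
\begin{equation}\label{taylor}
f(x+s)\le f(x)+q(s),\qquad \|\nabla f(x+s)-g-Hs\|\le H_\nu\|s\|^{1+\nu}.
\end{equation}

Constants in $\cO(\cdot)$ may depend on $\Delta$, $\nu$ and the inputs
$\gamma_{-1},r,\zeta,\theta,\eta$ of the method, and $\tO(\cdot)$ also hides logarithms. The order
estimates in Theorems~\ref{thm:fosp} and \ref{thm:sosp} follow two conventions that are implicit in
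\cite{HHL}: $H_\nu$ is regarded as bounded away from zero, and a factor $\min\{n,\cdot\}$, being the
cost of one subroutine call, counts as at least $1$. The explicit iteration bounds and the operation
bound \eqref{ops} need neither convention.

\section{The parameter-free Newton-CG method for problem~\eqref{prob}}\label{sec:alg}

The method calls two subroutines from \cite{RNW}. The \emph{capped CG method}
(Appendix~\ref{app:cg}) receives $H$, $g\ne0$, a damping parameter $\lambda>0$ and an accuracy
$\zeta\in(0,1)$. With $A=H+2\lambda I$, it returns a vector $d\neq0$ of one of two types:
\begin{align}
\text{SOL:}&\quad -g^Td=d^TAd\ge\lambda\|d\|^2,\qquad \|Ad+g\|\le\lambda\|d\|/3;\label{sol}\\
\text{NC:}&\quad d^THd<-\lambda\|d\|^2.\label{nc}
\end{align}
The \emph{minimum eigenvalue oracle} (Appendix~\ref{app:meo}) either returns a unit vector $d$ with
$d^THd\le-\eH/2$ or certifies that $\lambda_{\min}(H)\ge-\eH$. A vector $d$ of type NC, or one from
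the oracle, is normalized by
\begin{equation}\label{umu}
u=-\mathrm{sgn}(g^Td)\,d/\|d\|,\qquad \mu=-u^THu.
\end{equation}
Thus $g^Tu\le0$. Moreover $\mu\ge\lambda$ in the first case and $\mu\ge\eH/2$ in the second.

All line searches have one form. The search $\LS(p,c,a)$ returns $s=\alpha p$ for the largest
$\alpha\in\{1,\theta,\theta^2,\ldots\}$ such that $\alpha\ge a$ and
\begin{equation}\label{test}
f(x+s)\le f(x)-c\|s\|^2.
\end{equation}
It \emph{fails} if there is no such $\alpha$.

\begin{algorithm}[ht]
\caption{The parameter-free Newton-CG method \cite[Algorithm 2]{HHL}}\label{alg}
{\small
\begin{algorithmic}
\State {\bf input:} $x^0$; $\eg,\zeta,\theta,\eta,\delta\in(0,1)$; $\gamma_{-1}>0$; $r>1$;
optionally $\eH\in(0,1)$.
\State Set $b=2(1-\eta)/3$ and $\sigma\gets\gamma_{-1}$.
\For{$k=0,1,2,\ldots$}
\State Set $x=x^k$, $g=\nabla f(x)$, $H=\nabla^2f(x)$.
\If{$\|g\|>\eg$}
\State Run {\sc Trial}$(\sigma)$. As long as it rejects, set $\sigma\gets r\sigma$ and run it again.
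\State Let $s$ be the accepted step. Set $\gamma_k=\sigma$ and then
$\sigma\gets\max\{\gamma_{-1},\sigma/r\}$.
\ElsIf{$\eH$ is not given}
\State Output $x$ and stop.
\Else
\State Call the oracle with $(H,\eH,\delta)$. If it gives a certificate, output $x$ and stop.
\State Otherwise form $(u,\mu)$ by \eqref{umu}, and set $s=\LS(\mu u,\eta\mu/2,0)$ and
$\gamma_k=\gamma_{k-1}$.
\EndIf
\State Set $x^{k+1}=x+s$.
\EndFor
\Statex\hrulefill
\State {\sc Trial}$(\sigma)$: Set $\lambda=(\sigma\eg)^{1/2}$ and $\rho=(\eg/\sigma)^{1/2}$.
Obtain $d$ from capped CG with $(H,g,\lambda,\zeta)$.
\If{$d$ has type NC}
\State Form $(u,\mu)$ by \eqref{umu} and run
$\LS\big(\max\{1,1/\sigma\}\mu u,\ \eta\mu/4,\ \theta\min\{1,1/\sigma\}\big)$.
\ElsIf{$f(x+d)\le f(x)$ and $\|\nabla f(x+d)\|\le\eg$}
\State Accept $s=d$.
\ElsIf{$\|d\|<\rho/6$}
\State Reject.
\Else
\State Run $\LS\big(d,\ \eta\lambda,\ \min\{1,b\theta(\rho/\|d\|)^{1/2}\}\big)$.
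\EndIf
\State If a search was run, accept its step, or reject if it failed.
\end{algorithmic}}
\end{algorithm}

Algorithm~\ref{alg} differs from \cite[Algorithm 2]{HHL} only in notation. In particular, the two
cubic decrease tests there take the form \eqref{test}, because the search direction $p$ satisfies
$\min\{1,\sigma\}\|p\|=\mu$ in the NC case and $\|p\|=\mu$ in the oracle case. An \emph{outer
iteration} is an update from $x^k$ to $x^{k+1}$, and an \emph{inner iteration} is a call of either
subroutine. An \emph{operation} is a gradient evaluation or a Hessian-vector product.

The first theorem controls the trials. Define
\[
\gamma_\nu=4H_\nu^{2/(1+\nu)}\eg^{-(1-\nu)/(1+\nu)},\qquad
\bs=\max\{\gamma_{-1},r\gamma_\nu\},\qquad T=\lceil\log_r(\bs/\gamma_{-1})\rceil+2.
\]

\begin{theorem}[{\bf well-definedness}; {\cite[Theorem 3]{HHL}}]\label{thm:wd}
Under Assumption~\ref{asp}, Algorithm~\ref{alg} is well defined. Every trial value $\sigma$, and
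hence every $\gamma_k$, lies in $[\gamma_{-1},\bs]$. Each outer iteration makes at most $T$ trials,
and the first $m$ outer iterations contain at most $T+2m-2$ inner iterations.
\end{theorem}

The next two theorems give the cost of first- and second-order stationarity.

\begin{theorem}[{\cite[Theorem 4]{HHL}}]\label{thm:fosp}
Let Assumption~\ref{asp} hold with $\nu\in[0,1]$, and suppose that $\eH$ is not given. Put
\[
c_1=\eta\min\Big\{\frac1{36},\frac{b^2\theta^2}{6},\frac{\theta^2}{4}\Big\},\qquad
K_1=\Big\lceil\frac{\Delta}{c_1}\bs^{1/2}\eg^{-3/2}\Big\rceil+1,\qquad
N_g=H_\nu^{1/(1+\nu)}\eg^{-(2+\nu)/(1+\nu)}.
\]
\begin{enumerate}[{\rm (i)}]
\item {\bf (iteration complexity)} Algorithm~\ref{alg} outputs an $\eg$-FOSP after at most $K_1$
outer and $T+2K_1$ inner iterations. Both numbers are $\cO(N_g)$.
\item {\bf (operation complexity)} It uses
$\tO\big(N_g\min\{n,U_H^{1/2}/(H_\nu\eg^\nu)^{1/(2+2\nu)}\}\big)$ operations.
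\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem 5]{HHL}}]\label{thm:sosp}
Let Assumption~\ref{asp} hold with $\nu\in(0,1]$, and suppose that $\eH$ is given. Let $K_1$ and
$N_g$ be as above, and put $N_H=H_\nu^{2/\nu}\eH^{-(2+\nu)/\nu}$,
\[
c_2=\frac\eta2\min\Big\{1,\theta\Big(\frac{1-\eta}{H_\nu}\Big)^{1/\nu}\Big\}^2\,2^{-(2+\nu)/\nu},
\qquad K_2=\Big\lceil\frac{\Delta}{c_2}\eH^{-(2+\nu)/\nu}\Big\rceil+1.
\]
\begin{enumerate}[{\rm (i)}]
\item {\bf (iteration complexity)} Algorithm~\ref{alg} stops after at most $K:=K_1+2K_2-2$ outer and
$T+2K$ inner iterations. Both numbers are $\cO(N_g+N_H)$. The output $x$ always satisfies
$\|\nabla f(x)\|\le\eg$, and the oracle certifies $\lambda_{\min}(\nabla^2f(x))\ge-\eH$ at
confidence level $1-\delta$.
\item {\bf (operation complexity)} The number of operations is
\[
\tO\big((N_g+N_H)\min\{n,U_H^{1/2}/\eg^{1/4}\}+N_H\min\{n,(U_H/\eH)^{1/2}\}\big).
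\]
\end{enumerate}
\end{theorem}

The quantities $\bs$, $c_1$, $c_2$ and $K_1$ equal those denoted in \cite{HHL} by $\sigma(\eg)$,
$\min\{\hat c_{\rm sol},c_{\rm nc}\}$, $c_{\rm meo}$ and $\overline K_1$.

\begin{remark}\label{rem:prob}
Confidence level $1-\delta$ means that a call at a point with $\lambda_{\min}(H)<-\eH$ gives a
certificate with probability at most $\delta$. In \cite{HHL} the eigenvalue bound is said to hold at
the output with probability at least $1-\delta$, and the justification is this property of a single
call. The statement has to be read in that sense. Read as a bound over the whole run, it is false,
as the example in Appendix~\ref{app:meo} shows.

The proof below shows that a run makes at most $K_2$ oracle calls. By a union bound, the output is
therefore an $(\eg,\eH)$-SOSP with probability at least $1-K_2\delta$; compare
\cite[Section 4.3]{RNW}. To obtain $1-\delta$ over the whole run, use $\delta/(i(i+1))$ in the $i$th
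call. The method stays parameter-free, and only a logarithmic factor in
Theorem~\ref{thm:sosp}(ii) changes.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

No accepted step increases $f$, so every iterate lies in $\cL$. A trial point may lie outside
$\Omega$, where \eqref{taylor} is unavailable. The first lemma removes this difficulty.

\begin{lemma}\label{lem:descent}
If $x\in\cL$, $g^Ts\le0$ and $q(s)\le0$, then $x+s\in\cL$ and $f(x+s)\le f(x)+q(s)$.
\end{lemma}

\begin{proof}
If $t\in[0,1]$ and $x+ts\in\Omega$, then \eqref{taylor} gives
$f(x+ts)-f(x)\le q(ts)\le t^2q(s)\le0$. Hence
$\{t\in[0,1]:x+ts\in\Omega\}=\{t\in[0,1]:x+ts\in\cL\}$. This set contains $0$ and is both open and
closed in $[0,1]$, so it contains $1$.
\end{proof}

We use two more elementary facts. First, if $(u,\mu)$ is given by \eqref{umu} and $s$ is a positive
multiple of $u$, then
\begin{equation}\label{qnc}
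g^Ts\le0,\qquad q(s)\le-\tfrac12\big(\mu-H_\nu\|s\|^\nu\big)\|s\|^2.
\end{equation}
Second, backtracking loses at most a factor $\theta$:
\begin{itemize}
\item[(B)] If $\bar\alpha>0$ and \eqref{test} holds for all $\alpha\in(0,\min\{1,\bar\alpha\}]$,
then it holds for some $\alpha\in\{1,\theta,\theta^2,\ldots\}$ with
$\alpha\ge\min\{1,\theta\bar\alpha\}$.
\end{itemize}
Note also that $\lambda\rho=\eg$ and $\lambda/\sigma=\rho$ in every trial.

\subsection{Proof of Theorem~\ref{thm:wd}}

The main point is that the search for $\sigma$ stops once it reaches $\gamma_\nu$.

\begin{lemma}\label{lem:accept}
Every trial with $\sigma\ge\gamma_\nu$ accepts a step.
\end{lemma}

\begin{proof}
The condition $\sigma\ge\gamma_\nu$ says that $H_\nu(2\rho)^{1+\nu}\le\eg=\lambda\rho$, so
$H_\nu\rho^\nu\le\lambda/2$. Since $\mu/\sigma=\rho\mu/\lambda$ and $\nu\le1$, it follows that
\begin{equation}\label{key}
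\mu\ge\lambda,\quad\|s\|\le\mu/\sigma\quad\Longrightarrow\quad
H_\nu\|s\|^\nu\le H_\nu\rho^\nu(\mu/\lambda)^\nu\le\mu/2.
\end{equation}

\emph{Type NC.} For $0<\alpha\le\min\{1,1/\sigma\}$, the step $s=\alpha\max\{1,1/\sigma\}\mu u$ has
length at most $\mu/\sigma$. By \eqref{qnc} and \eqref{key}, $q(s)\le-\mu\|s\|^2/4$.
Lemma~\ref{lem:descent} gives \eqref{test} with $c=\eta\mu/4$, and the search succeeds by (B).

\emph{Type SOL.} Let $0<\alpha\le\min\{1,(\rho/\|d\|)^{1/2}\}$ and $s=\alpha d$, and define
$\mu=\lambda/\alpha$. Then $\mu\ge\lambda$ and $\|s\|\le\rho/\alpha=\mu/\sigma$, so \eqref{key}
applies. By \eqref{sol}, $g^Ts\le0$ and
\[
g^Ts+\tfrac12s^TAs=-\alpha\big(1-\tfrac\alpha2\big)d^TAd\le-\tfrac12\alpha\lambda\|d\|^2
=-\tfrac12\mu\|s\|^2.
\]
As $H=A-2\lambda I$, we obtain
$q(s)\le-\lambda\|s\|^2-\tfrac12(\mu-H_\nu\|s\|^\nu)\|s\|^2\le-\lambda\|s\|^2$.
Lemma~\ref{lem:descent} gives \eqref{test} with $c=\eta\lambda$. By (B) and $b<1$, the search
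succeeds if it is run.

It remains to exclude the rejection of a short $d$. If $\|d\|\le\rho/3$, the preceding paragraph
applies with $\alpha=1$. It gives $f(x+d)\le f(x)$, $x+d\in\cL$ and $H_\nu\|d\|^\nu\le\lambda/2$.
Then \eqref{taylor} and \eqref{sol} yield
\[
\|\nabla f(x+d)\|\le H_\nu\|d\|^{1+\nu}+\|Ad+g\|+2\lambda\|d\|\le3\lambda\|d\|\le\eg,
\]
so $s=d$ is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wd}]
By Lemma~\ref{lem:accept}, $\sigma$ is multiplied by $r$ only when $\sigma<\gamma_\nu$. It therefore
stays in $[\gamma_{-1},\bs]$, and there are at most $T-2$ consecutive rejections. The search after an
oracle call cannot fail, because $\eta<1$ and $f(x+tu)\le f(x)-\mu t^2/2+o(t^2)$ as
$t\downarrow0$.

Suppose that the first $m$ outer iterations contain $R$ rejections. Each acceptance divides $\sigma$
by at most $r$, so after these iterations $\gamma_{-1}r^{R-m}\le\sigma\le\bs$. Thus $R\le m+T-2$, and
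the number of inner iterations is $m+R\le T+2m-2$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:fosp} and \ref{thm:sosp}}

We first record how much each step decreases $f$.

\begin{lemma}\label{lem:decrease}
\begin{enumerate}[{\rm (i)}]
\item If $\|\nabla f(x^k)\|>\eg$ and $\|\nabla f(x^{k+1})\|>\eg$, then
$f(x^k)-f(x^{k+1})\ge c_1\eg^{3/2}\gamma_k^{-1/2}$.
\item If $\nu>0$ and the direction at $x^k$ comes from the oracle, then
$f(x^k)-f(x^{k+1})\ge c_2\eH^{(2+\nu)/\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|\nabla f(x^{k+1})\|>\eg$, the step came from a search, with $\sigma=\gamma_k$. The
decrease is at least $c\|s\|^2$, and the lower limit on $\alpha$ bounds $\|s\|$ from below. For type
NC, $c\ge\eta\lambda/4$ and $\|s\|\ge\theta\mu/\sigma\ge\theta\rho$. For type SOL, $c=\eta\lambda$
and $\|d\|\ge\rho/6$, so
\[
\|s\|^2\ge\min\{\|d\|^2,\ b^2\theta^2\rho\|d\|\}\ge\min\{1/36,\ b^2\theta^2/6\}\,\rho^2.
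\]
In both cases $c\|s\|^2\ge c_1\lambda\rho^2=c_1\eg^{3/2}\gamma_k^{-1/2}$.

(ii) By \eqref{qnc} and Lemma~\ref{lem:descent}, the test \eqref{test} with $c=\eta\mu/2$ holds
whenever $H_\nu\|s\|^\nu\le(1-\eta)\mu$. By (B) and $\mu\ge\eH/2\ge(\eH/2)^{1/\nu}$, the returned
step satisfies
\[
\|s\|\ge\min\Big\{\mu,\theta\Big(\frac{(1-\eta)\mu}{H_\nu}\Big)^{1/\nu}\Big\}
\ge\min\Big\{1,\theta\Big(\frac{1-\eta}{H_\nu}\Big)^{1/\nu}\Big\}\Big(\frac{\eH}{2}\Big)^{1/\nu}.
\]
Together with $c\ge(\eta/2)(\eH/2)$, this gives $c\|s\|^2\ge c_2\eH^{(2+\nu)/\nu}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fosp} and \ref{thm:sosp}]
Let $M$ be the number of steps along oracle directions. Call $k$ a \emph{CG iteration} if
$\|\nabla f(x^k)\|>\eg$, and let $\cC$ be the set of $k$ such that both $k-1$ and $k$ are CG
iterations. A CG iteration outside $\cC$ is iteration $0$ or directly follows an oracle step, so
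there are at most $M+1$ of them.

The total decrease of $f$ is at most $\Delta$. In Theorem~\ref{thm:fosp} we have $M=0$, and in
Theorem~\ref{thm:sosp} Lemma~\ref{lem:decrease}(ii) gives $M\le K_2-1$. Applying
Lemma~\ref{lem:decrease}(i) to iteration $k-1$ for each $k\in\cC$ gives
\begin{equation}\label{budget}
\sum_{k\in\cC}(\bs/\gamma_{k-1})^{1/2}\le\frac{\Delta}{c_1}\bs^{1/2}\eg^{-3/2}\le K_1-1.
\end{equation}

(i) Every term in \eqref{budget} is at least $1$. Hence there are at most
$|\cC|+(M+1)+M\le K_1+2M$ outer iterations. By Theorem~\ref{thm:wd} there are at most $T+2(K_1+2M)$
inner iterations, including a possible final oracle call. The properties of the output are the
stopping conditions. The orders follow from $\gamma_\nu^{1/2}\eg^{-3/2}=2N_g$ and the definitions of
$\bs$, $T$ and $c_2$.

(ii) Put
\[
W(\sigma)=\min\big\{n,\ 1+U_H^{1/2}(\sigma\eg)^{-1/4}\big\},\qquad
\ell=\ln\big((2+U_H(\gamma_{-1}\eg)^{-1/2})/\zeta\big).
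\]
By Lemma~\ref{lem:cg} in Appendix~\ref{app:cg}, a trial costs $\cO(\ell W(\sigma))$ operations. The
function $W$ is nonincreasing, and
\begin{equation}\label{W}
W(\sigma)\le(\bs/\sigma)^{1/2}\,W(\bs)\qquad\text{for }0<\sigma\le\bs.
\end{equation}
Iteration $k$ makes at most $T$ trials, each with $\sigma\ge\max\{\gamma_{-1},\gamma_{k-1}/r\}$. For
$k\in\cC$ we use $W(\sigma)\le(r\bs/\gamma_{k-1})^{1/2}W(\bs)$ and sum by \eqref{budget}. For the
other CG iterations we use $W(\sigma)\le W(\gamma_{-1})$. All CG iterations together thus cost
\begin{equation}\label{ops}
\cO\Big(T\ell\,\big[\sqrt r\,K_1W(\bs)+(M+1)W(\gamma_{-1})\big]\Big)
\end{equation}
operations, with an absolute constant.

If $M=0$, then \eqref{W} shows that \eqref{ops} is $\tO(N_gW(\bs))$. Since
$\bs\eg\ge\gamma_\nu\eg=4(H_\nu\eg^\nu)^{2/(1+\nu)}$, this proves Theorem~\ref{thm:fosp}(ii). For
Theorem~\ref{thm:sosp}(ii), use $W(\bs)\le W(\gamma_{-1})$ and $M+1\le K_2$ in \eqref{ops}, and add
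the $M+1$ oracle calls. Each of them costs $\tO(\min\{n,(U_H/\eH)^{1/2}\})$ operations by \eqref{N}.
\end{proof}

\begin{remark}\label{rem:known}
The known-parameter results \cite[Theorems 1 and 2]{HHL} are the case $\gamma_{-1}=\gamma_\nu$. By
Lemma~\ref{lem:accept}, no trial is then rejected. Thus $\sigma\equiv\gamma_\nu$, the iterates are
those of \cite[Algorithm 1]{HHL}, and the last proof applies with $\gamma_\nu$ in place of $\bs$. The
SOL search is now reached only when $\|d\|>\rho/3$, so the entry $1/36$ in $c_1$ improves to $1/9$.
The corresponding entry in \cite[Theorem 1]{HHL} is less than $1/16$, so the explicit bounds there
are recovered too.
\end{remark}

\section*{Appendix}
\appendix

\section{The capped conjugate gradient method}\label{app:cg}

We describe \cite[Algorithm 1]{RNW} with initial norm estimate $0$, which is how \cite{HHL} calls it.
Let $A=H+2\lambda I$, and call $v$ an \emph{NC vector} if $v^TAv<\lambda\|v\|^2$. Starting from
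$y_0=0$, $z_0=g$ and $p_0=-g$, and writing $a_j=\|z_j\|^2$, the CG recursion is
\[
t_j=\frac{a_j}{p_j^TAp_j},\qquad y_{j+1}=y_j+t_jp_j,\qquad z_{j+1}=z_j+t_jAp_j,\qquad
p_{j+1}=-z_{j+1}+\frac{a_{j+1}}{a_j}p_j.
\]
At step $j=0,1,\ldots$, let $U$ be the largest ratio $\|Hv\|/\|v\|$ over the nonzero vectors
$v\in\{y_i,z_i,p_i:i\le j\}$, and set
\[
\kappa=\frac U\lambda+2,\qquad\hat\zeta=\frac{\zeta}{3\kappa},\qquad
\tau=\frac{\sqrt\kappa}{\sqrt\kappa+1},\qquad C=\frac{4\kappa^4}{(1-\sqrt\tau)^2}.
\]
The method stops at the first of the following tests that applies. If none does, it moves to step
$j+1$.
\begin{enumerate}[(a)]
\item If $y_j$ is an NC vector, return it with type NC.
\item If $a_j\le\hat\zeta^2a_0$, return $y_j$ with type SOL.
\item If $p_j$ is an NC vector, return it with type NC.
\item If $a_j>C\tau^ja_0$, return an NC vector of the form $y_{j+1}-y_i$, $0\le i<j$, with type NC.
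\end{enumerate}

Up to constants, the next lemma is \cite[Lemmas 1 and 3, Theorem 2]{RNW}, and its parts (ii) and
(iii) are proved much as they are there. The proof of (i) is different. For positive definite
matrices, analyses of CG without Chebyshev polynomials appear in \cite{KV,DO} and
\cite[Theorem 5.4]{Chewi}. The last of these also relies on the orthogonality of the residuals and
is the closest to ours. Inequality \eqref{hardy} has the form of Muckenhoupt's condition for Hardy's
inequality \cite{Mu}, but no result about that condition is used.

\begin{lemma}\label{lem:cg}
Let $H$ be symmetric, $g\ne0$, $\lambda>0$, $\zeta\in(0,1)$ and $\bar\kappa=\|H\|/\lambda+2$.
\begin{enumerate}[{\rm (i)}]
\item The vector required in test {\rm(d)} exists.
\item The method stops after $\cO(\min\{n,\sqrt{\bar\kappa}\ln(\bar\kappa/\zeta)\})$ products with
$H$, with an absolute constant.
\item The output is nonzero and satisfies \eqref{sol} or \eqref{nc}, according to its type.
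\end{enumerate}
\end{lemma}

\begin{proof}
Whenever tests (b) and (c) do not apply, $a_j$ and $p_j^TAp_j$ are positive. So the classical CG
relations \cite{HS}, which need only symmetry and nonzero denominators, hold up to the last step:
$z_i=Ay_i+g$, the $z_i$ are mutually orthogonal, and $p_i^TAp_l=0$ for $i\ne l$. Unrolling the
recursion gives
\begin{equation}\label{unroll}
p_l=-a_l\sum_{m=0}^lz_m/a_m\qquad\text{if }a_l>0.
\end{equation}

(i) Suppose that tests (a)--(c) do not apply at step $j$ and that no $w_i:=y_{j+1}-y_i$ with $i<j$ is
an NC vector. By (c), neither is $w_j=t_jp_j$. We show that $a_j\le C\tau^ja_0$. This is clear for
$j=0$, so let $j\ge1$. For $0\le i\le j$ put
\[
R_i=\sum_{l=i}^ja_l,\qquad S_i=\sum_{m=0}^i\frac1{a_m},\qquad E_i=w_i^TAw_i=\sum_{l=i}^jt_la_l,
\]
where the last equality uses $w_i=\sum_{l=i}^jt_lp_l$ and conjugacy. Conjugacy and the recursion for
$p_l$ also give $p_l^TAp_l\le z_l^TAz_l\le\kappa\lambda a_l$. Hence $t_l\ge1/(\kappa\lambda)$ and
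$R_i\le\kappa\lambda E_i$. By \eqref{unroll}, the coefficient of $z_m/a_m$ in $w_i$ is $-E_i$ for
every $m\le i$. Orthogonality then gives $E_i\ge\lambda\|w_i\|^2\ge\lambda E_i^2S_i$, so
$\lambda E_iS_i\le1$. Therefore
\begin{equation}\label{hardy}
R_iS_i\le\kappa\qquad(0\le i\le j).
\end{equation}
For $1\le i\le j-1$, the bound $1-t\le e^{-t}$, the arithmetic-geometric mean inequality and
\eqref{hardy} yield
\[
\frac{R_{i+1}}{R_i}\cdot\frac{S_{i-1}}{S_i}
=\Big(1-\frac{a_i}{R_i}\Big)\Big(1-\frac1{a_iS_i}\Big)
\le e^{-2/\sqrt{R_iS_i}}\le e^{-2/\sqrt\kappa}\le\tau^2.
\]
Multiplying these inequalities gives $a_j/a_0=R_jS_0\le\tau^{2(j-1)}R_1S_{j-1}$. The cases $i=0$ and
$i=j$ of \eqref{hardy} give $R_1\le\kappa a_0$ and $S_{j-1}\le\kappa/a_j$. Thus
$(a_j/a_0)^2\le\kappa^2\tau^{2(j-1)}$. Since $\kappa/\tau\le2\kappa\le C$, we get
$a_j\le C\tau^ja_0$.

(ii) By orthogonality, the method cannot pass step $n$ without meeting a zero residual. It also stops
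once $C\tau^j\le\hat\zeta^2$, because the condition in (b) or the one in (d) then holds. We have
$2\le\kappa\le\bar\kappa$ and $\tau^j\le e^{-j/(\sqrt\kappa+1)}$. From $1-\sqrt\tau\ge(1-\tau)/2$ we
get $C/\hat\zeta^2\le144\kappa^6(\sqrt\kappa+1)^2/\zeta^2$. So this happens within
$\cO(\sqrt{\bar\kappa}\ln(\bar\kappa/\zeta))$ steps. Each step needs a bounded number of products.

(iii) An NC vector satisfies \eqref{nc} by definition. Let $d=y_j$ have type SOL. Then $j\ge1$, and
$d^TAd\ge\lambda\|d\|^2$ because (a) did not apply. Both $d$ and $g$ lie in the span of
$z_0,\ldots,z_{j-1}$, so they are orthogonal to $z_j=Ad+g$. This gives $-g^Td=d^TAd$ and
$\|g\|\le\|z_j-g\|=\|Ad\|\le\kappa\lambda\|d\|$. Hence $d\ne0$ and
$\|z_j\|\le\hat\zeta\|g\|\le\lambda\|d\|/3$.
\end{proof}

\section{The randomized minimum eigenvalue oracle}\label{app:meo}

Given $(H,\eH,\delta)$, the oracle runs the Lanczos method from a fresh, uniformly random unit vector
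for at most
\begin{equation}\label{N}
N=\min\Big\{n,\ 1+\Big\lceil\tfrac12\ln(2.75n/\delta^2)\sqrt{\|H\|/\eH}\,\Big\rceil\Big\}
\end{equation}
iterations, each using one product with $H$. If it finds a unit vector $d$ with $d^THd\le-\eH/2$, it
returns $d$. Otherwise it gives the certificate. By \cite[Lemma 2]{RNW}, which rests on \cite{KW},
these iterations find a unit vector $d$ with $d^THd\le\lambda_{\min}(H)+\eH/2$ with probability at
least $1-\delta$. Hence a call with $\lambda_{\min}(H)<-\eH$ gives a certificate with probability at
most $\delta$. As in \cite{HHL}, this cited result serves only to justify the confidence level.

The following example supports Remark~\ref{rem:prob} and is not used in the proofs. Fix $\delta$, let
$0<\epsilon<1/2$, and take
\[
D=\mathrm{diag}\big(-2,\tfrac12,\tfrac13,\ldots,\tfrac1n\big),\qquad
f(x)=\tfrac\epsilon2x^TDx+(\|x\|^2-1)_+^3,\qquad x^0=0,\quad\eg=2\epsilon,\quad\eH=\epsilon.
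\]
Assumption~\ref{asp} holds with $\nu=1$. In the unit ball, $\|\nabla f\|\le\eg$ and
$\nabla^2f=\epsilon D$. So no point of the ball is an $(\eg,\eH)$-SOSP, the oracle is called at every
iterate in it, and each resulting step has length at most $2\epsilon$. For these calls $N$ does not
depend on $\epsilon$, and we fix $n$ so large that $N\le n-2$.

For $v=(0,1,\ldots,1)^T/\sqrt{n-1}$, the vectors $v,Dv,\ldots,D^Nv$ are linearly independent and $D$
is positive definite on their span. Both properties persist for starting vectors near $v$. Each call
in the ball therefore gives a false certificate with probability at least some $p>0$ that does not
depend on $\epsilon$. Leaving the ball takes at least $1/(2\epsilon)$ steps. Hence the output fails
to be an $(\eg,\eH)$-SOSP with probability at least $1-(1-p)^{1/(2\epsilon)}$, which tends to $1$ as
$\epsilon\to0$.

\end{document}
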